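# Estimating Misreporting When the Agent Chooses Whom to Misreport: A Sharp Threshold at 2r+1 Causal Descendants

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that is paid according to the features it reports can either change those features or lie about them. Recent work separates the two by examining a feature's causal descendants, assuming that false reports fall on randomly chosen individuals and that no confounder is hidden. We study agents that choose whom to misreport using any information at all, including hidden confounders and future outcomes. Suppose genuine modification depends on the covariates through $r$ unknown continuous scores. We prove that the conditional means of $2r+1$ descendants identify the misreporting rate of every such agent, under a rank condition that can be checked on unmanipulated data and holds generically when there are enough continuous covariates. With $2r$ descendants, whatever the unmanipulated distribution, an agent can misreport at any rate and produce exactly the data of an honest agent. For a continuous outcome that is monotone in a hidden variable, one descendant is enough. If the feature is also unconfounded, a single binary covariate identifies the rate for all prevalences outside countably many lines. We give estimators with error bounds that hold for every reporting strategy.

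## 1 Introduction

Predictive models often decide how much an organization is paid, and the organization often supplies the model's inputs. Such an agent can respond by *genuine modification*, which changes the true features, or by *misreporting*, which changes only the record. A decision-maker would like to measure the second without penalizing the first, and without auditing individual records.

Our running example is Medicare Advantage, where private insurers receive more for enrollees with more recorded diagnoses. Zapzalka et al. [1] observed that a false diagnosis has no effect on later health. Upcoding therefore dilutes the apparent effect of a diagnosis on an outcome such as mortality. Their causal misreporting estimator (CMRE) measures this dilution against unmanipulated data from Traditional Medicare.

That argument needs the upcoded enrollees to be a random sample of those without the disease. An insurer knows more about its enrollees than the government does, and can upcode those who look ill for other reasons. This removes the dilution. Conversely, an honest insurer that treats a disease well weakens its effect and appears to upcode. The open question is whether descendants can reveal misreporting when the agent is free to do both.

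We show that they can, and determine how many are needed. Our key insight is to discard the reports and study how outcomes vary with covariates. A true diagnosis contributes a pattern of variation that is known from unmanipulated data, in proportion to its prevalence. Hidden confounding and genuine modification with $r$ degrees of freedom disturb this pattern by a matrix of rank at most $r$. A pattern of rank $2r+1$ survives every such disturbance.

We make four contributions. (1) We prove a sharp threshold of $2r+1$ descendants, allowing arbitrary reporting, hidden confounding in both datasets, agent-specific causal effects, and several misreported features (Theorem 1). (2) We prove a matching threshold on the number of covariates for one continuous descendant, with no additivity assumption (Theorem 2). (3) We show that two covariate values almost always suffice when the feature is unconfounded, through a rigidity result for homeomorphisms of an interval (Theorem 3). (4) We give estimators, a sensitivity bound, and a finite-sample confidence set (Theorems 4 and 5).

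## 2 Related Work

**Strategic Classification and Misreporting.** Strategic classification [2] and its causal version [3] design decision rules for agents that adapt. Chang et al. [4] rank agents by their tendency to game. Closest to our work is Zapzalka et al. [1], from whom we take the estimand, the two-dataset design, and the use of descendants. Their proof requires the report to be independent of covariates and outcomes given the true feature and the agent. We impose no such condition. Auditing methods [5, 6] handle strategic reports by observing some true features, which we never do in the agent's data.

**Misclassification and Mixtures.** Classical results on a misclassified treatment assume nondifferential error [7, 8], which an informed agent violates. Prevalence can also be recovered without reports. Existing routes use invariant class-conditional distributions [9], location-scale changes in them [10], three conditionally independent measurements [11], or additive errors independent of a covariate [12]. The last two need no unmanipulated data. A hidden cause of both the feature and its descendants, distributed differently in the two populations, generally violates all four conditions. Theorems 1 and 2 allow it.

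**Selection and Rank Models.** Removing selection bias by comparing units with equal propensity is a standard idea [13, 14]. Here the agent's propensity is the unknown, and we use the Borsuk–Ulam theorem to find units that are matched under two rival explanations at once. Our monotone model is that of changes-in-changes [15], with treatment status unobserved in one population. Iterating a monotone map to a fixed point is an identification device of [16, 17].

**Error Correction.** The need for $2r+1$ measurements against $r$ corruptions is familiar from secure state estimation [18] and invalid instruments [19]. Our decoding step is that of rank-metric codes [20], and our converse adapts the usual splitting argument. What is new is the reduction of the nonparametric causal problem to this form.

## 3 Preliminaries

**Setup.** Fix an agent. Each individual has covariates $C$, true features $X^*\in\{0,1\}^m$, reports $X\in\{0,1\}^m$, and integrable descendants $Y\in\mathbb R^K$, which may be binary. We observe $(C,X,Y)$ under the agent's distribution $P$, and $(C,X^*,Y)$ under an unmanipulated distribution $P^*$ with overlap. A quantity is *identified* if it is the same for all agents that satisfy the stated assumptions and have the same observed distribution.

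Unless stated otherwise, $C$ ranges over an open set $\mathcal C\subseteq\mathbb R^d$. We regard observable conditional distributions and means as known at every $c$, as they are when they are continuous in $c$ and $C$ has full support.

**Assumptions.** Our only restriction on reporting is its direction.

**Assumption 1 (Upcoding).** $X\ge X^*$ coordinatewise.

**Definition 1 (Misreporting Rate).** When $\mathbb E[X_j]>0$, let $\mathrm{MR}_j=P(X_j^*=0\mid X_j=1)$.

Write $p(c)=\mathbb E[X^*\mid C=c]$ for the true prevalence. Assumption 1 gives
$$\mathrm{MR}_j=1-\mathbb E[p_j(C)]/\mathbb E[X_j].\tag{1}$$
It therefore suffices to identify $p$. Without Assumption 1, our results still identify the net overreporting $\mathbb E[X_j]-\mathbb E[X_j^*]$.

From the unmanipulated distribution, define
$$\mu(c)=\mathbb E^*[Y\mid c,X^*=0],\qquad \theta_j(c)=\mathbb E^*[Y\mid c,X^*=e_j]-\mu(c).$$
We assume that $\Theta=(\theta_1,\dots,\theta_m)$ is continuously differentiable. Its entries are associations and need not be causal effects. For the agent, define
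$$R(c)=\mathbb E[Y\mid C=c]-\mu(c),\qquad b(c)=R(c)-\Theta(c)p(c).$$
The function $R$ is observable. The remainder $b$ collects selection, hidden confounding, and the agent's direct effect on outcomes.

Finally, fix a known continuously differentiable score $g:\mathcal C\to\mathbb R^\ell$ whose Jacobian has rank $\ell$. It accounts for confounding in the unmanipulated data, and $\ell=0$ is allowed. Let $r\ge1$.

**Assumption 2 ($r$ Degrees of Freedom).** The prevalence $p$ is continuous, and there is a continuous $s:\mathcal C\to\mathbb R^r$ such that $p(c)$ and $b(c)$ depend on $c$ only through $(s(c),g(c))$.

Both $s$ and the way it acts are unknown, and the agent may choose them.

**Running example.** Take one diagnosis. In each population $e\in\{*,a\}$, unmanipulated or agent, suppose that
$$X^*=\mathbf 1\{V\le\pi_e(C)\},\qquad \mathbb E_e[Y\mid C,U,V]=f(C,X^*)+h_e(X^*,U).\tag{2}$$
Here $(U,V)$ is hidden and independent of $C$, $V$ is uniform, and $\pi_e$ is continuous. Only $f$ is shared between the populations.

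Dependence between $U$ and $V$ is hidden confounding, and may be of any strength. The insurer can select enrollees through the law of $U$, prevent disease through $\pi_a$, and change the disease's effect through $h_a$. Appendix A shows that Assumption 2 holds with $r=1$ and $g=\pi_*$. Each further care program whose intensity varies continuously with $C$ adds at most one to $r$.

## 4 Estimating Misreporting Rates

We first show that an informed agent makes some new assumption unavoidable. All proofs for this section are in Appendix B.

**Proposition 1 (Concealment).** *For every $\rho\in(0,1)$ there are two agents with the same observed distribution, one honest and one with $\mathrm{MR}=\rho$. For both, the feature is unconfounded, overlap holds, and the causal effect is the same nonzero constant as in the unmanipulated data.*

The dishonest agent upcodes enrollees who have a hidden condition resembling the diagnosis. CMRE returns zero for both agents, and no other method can separate them.

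### 4.1 A sharp threshold on the number of descendants

Let the columns of $N(c)$ be an orthonormal basis of $\ker\nabla g(c)$. Define the $K\times(d-\ell)$ matrices
$$A_0(c)=\nabla R(c)N(c),\qquad A_j(c)=\nabla\theta_j(c)N(c).$$

**Lemma 1 (Low-rank remainder).** *Let Assumption 2 hold. Wherever $R$ is differentiable,*
$$\operatorname{rank}\Big(A_0(c)-\sum_{j=1}^m p_j(c)A_j(c)\Big)\le r.$$

Two candidate prevalences would thus differ by a combination of the $A_j$ of rank at most $2r$. This leads us to define
$$\kappa(c)=\min_{\|a\|=1}\sigma_{2r+1}\Big(\sum_{j=1}^m a_jA_j(c)\Big),$$
where $\sigma_i$ is the $i$th largest singular value, or zero if there is none. The function $\kappa$ depends only on $P^*$ and $g$.

**Theorem 1 (Identifiability threshold).** *Consider all agents that satisfy Assumptions 1 and 2.*

*(a) If $\kappa>0$ on a dense subset of $\mathcal C$, then $p$ and all misreporting rates are identified for every agent.*

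*(b) Suppose $K\ge2r+1$ and $(K-2r)(d-\ell-2r)\ge m$. For any $\Theta$ and Lebesgue-almost all matrices $B_1,\dots,B_m$, the functions $\theta_j(c)+B_jc$ satisfy the condition in (a).*

*(c) Suppose $K\le2r$. For every $P^*$ and every $\rho\in(0,1)$, some agent with $\mathrm{MR}_1=\rho$ has the same observed distribution as an honest agent.*

*(d) If $\ell=0$, $\Theta$ is affine, and $Y$ may take any value in $\mathbb R^K$, then the condition in (a) is also necessary for its conclusion.*

Part (a) has no exceptional agents, which matters because a strategic agent would seek them out. The threshold does not grow with the number of features: $2r+1$ descendants generically suffice once $d\ge2r+\ell+m$. In model (2), three descendants and four continuous covariates generically suffice.

When $m=1$, $K=d-\ell=2r+1$ and $\kappa(c)>0$, Lemma 1 gives a closed form:
$$p(c)\text{ is the unique eigenvalue of }A_1(c)^{-1}A_0(c)\text{ with multiplicity at least }r+1.\tag{3}$$

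### 4.2 Identification from one continuous descendant

Assumption 2 restricts only means. If we restrict distributions instead, the quantiles of one outcome can play the part of several descendants.

Let $m=K=1$. Suppose that $Y$ takes values in a fixed open interval, on which each $F_x(y\mid c)=P^*(Y\le y\mid c,X^*=x)$ is continuous and strictly increasing. Define
$$W=F_{X^*}(Y\mid C),\qquad t_c=F_1(\cdot\mid c)\circ F_0(\cdot\mid c)^{-1}.$$
The variable $W$ is an individual's outcome rank among unmanipulated individuals with the same covariates and true feature. The map $t_c$ is a known increasing homeomorphism of $[0,1]$.

**Assumption 3 ($r$ Degrees of Freedom in Ranks).** The prevalence $p$ is continuous, and $W$ has no atoms given $C$. For some continuous $s:\mathcal C\to\mathbb R^r$, the law of $(X^*,W)$ given $C=c$ depends only on $(s(c),g(c))$.

This holds with $r=1$ if the outcome equation in (2) is replaced by $Y=f(C,X^*,U_{X^*})$, with $f$ strictly increasing in its last argument and $U=(U_0,U_1)$ (Appendix A). Hidden confounding and agent-specific effects are again allowed.

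**Theorem 2 (One descendant).** *Suppose that $t_c$ and $t_{c'}$ agree at only countably many points whenever $c\ne c'$ and $g(c)=g(c')$. If $d-\ell\ge2r+1$, the MR is identified for every agent satisfying Assumptions 1 and 3. For every $r$, the statement is false with $2r$ in place of $2r+1$.*

Continuous covariates may be unavailable. Now let $C$ take only $k\ge2$ values, so that $p\in[0,1]^k$. In place of Assumption 3 we require an unconfounded feature, while still allowing a hidden cause of agent membership and the outcome.

**Assumption 4 (Common Rank Distortion).** Under $P$, the rank $W$ is independent of $(C,X^*)$. Its distribution function $G$ is unknown, continuous, and strictly increasing on $[0,1]$.

This corresponds to the graph in Figure 1(c) of [1], with $Y$ increasing in a scalar hidden variable and with arbitrary arrows added into $X$. It need only hold conditionally on any further covariates.

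**Theorem 3 (Two covariate values).** *Fix any maps $t_1,\dots,t_k$, none of them the identity, and any $G$. There is a countable union of lines $\mathcal L\subset\mathbb R^k$ such that, under Assumptions 1 and 4, $p$ and the MR are identified whenever $p\notin\mathcal L$. If all prevalences are known to be at most some $\bar p<1/2$, finitely many lines suffice.*

So one binary covariate identifies the MR for almost every prevalence vector. The covariate may affect the outcome directly, and no smoothness or tail condition is needed. Exceptional lines cannot be avoided: the agents in Proposition 1 satisfy Assumption 4 and lie on the diagonal.

### 4.3 Analyzing the error of our estimators

For several descendants, we estimate the Jacobians by regression and set
$$\hat p(c)\in\arg\min_{q\in[0,1]^m}\sigma_{r+1}\Big(\hat A_0(c)-\sum_jq_j\hat A_j(c)\Big),\qquad \widehat{\mathrm{MR}}_j=1-\frac{\sum_i\hat p_j(c_i)}{\sum_ix_{ij}}.$$
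Let $\eta(c)=\sigma_{r+1}\big(A_0(c)-\sum_jp_j(c)A_j(c)\big)$. By Lemma 1, this measures the violation of Assumption 2 and vanishes when it holds.

**Theorem 4 (Error and sensitivity).** *Suppose that $R$ is differentiable at $c$, that $\kappa(c)>0$, and that $\|\hat A_j(c)-A_j(c)\|_{\rm op}\le\varepsilon$ for $0\le j\le m$. Then*
$$\|\hat p(c)-p(c)\|\le\frac{2\eta(c)+2(m+1)\varepsilon}{\kappa(c)}.$$

If $\eta=0$, $\kappa$ is bounded below, and the Jacobians are estimated uniformly at rate $\varepsilon_n$, then (1) gives an MR error of $O_P(\varepsilon_n+n^{-1/2})$. Since $\hat p$ does not use $X$, a payment based on $\hat p$ gives no reward for misreporting at any sample size.

In the setting of Theorem 3, suppose that $G$ is $\Lambda$-Lipschitz for a known $\Lambda$. Let $\hat M_c$ and $\hat F_x(\cdot\mid c)$ be the empirical distribution functions of $Y$ in the agent's cells and the unmanipulated cells. Suppose each uses at least $n$ independent observations, and put $\varepsilon=\sqrt{\log(6k/\alpha)/(2n)}$. Let $\mathcal I$ consist of those $q\in[0,1]^k$ for which some $\Lambda$-Lipschitz distribution function $G'$ on $[0,1]$ satisfies
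$$\big|\hat M_c(y)-(1-q_c)G'(\hat F_0(y\mid c))-q_cG'(\hat F_1(y\mid c))\big|\le(1+\Lambda)\varepsilon\quad\text{for all }c,y.$$

**Theorem 5 (Confidence set).** *With probability at least $1-\alpha$, we have $p\in\mathcal I$. If $p\notin\mathcal L$ and some $p_c\ne1/2$, then on the same event $\mathcal I$ has diameter at most $\Gamma\varepsilon$, where $\Gamma$ depends only on $(t_1,\dots,t_k,G,p,\Lambda)$.*

## 5 Worked Examples

**Three descendants.** Let $d=K=3$, $\ell=0$, $\theta(c)=c$, and $b(c)=\beta(p(c))$ for smooth unknown $\beta$ and $p$. Then
$$\nabla R=pI+\big(c+\beta'(p)\big)\nabla p^{\top}.$$
Confounding and genuine modification move one eigenvalue by an arbitrary amount. The other two equal $p(c)$.

**Two strata.** Let $Y=f(C)+\theta X^*+\xi$, where $\xi$ is independent of $(C,X^*)$ and has an agent-specific law with finite variance. This is the model used in Proposition 1. Let $m_c$ and $v_c$ be the mean and variance of $Y-f(c)$ in stratum $c$. If $p_1\ne p_2$, then
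$$p_2-p_1=\frac{m_2-m_1}{\theta},\qquad p_1+p_2=1-\frac{v_2-v_1}{\theta(m_2-m_1)}.$$
Concealment is therefore confined to the diagonal. Theorem 3 extends this conclusion to arbitrary monotone effects.

## 6 Conclusion

Causal descendants can reveal how much an agent misreports even when the agent chooses whom to misreport and confounders are hidden. Against $r$ degrees of freedom in mean outcomes, $2r+1$ descendants generically suffice given enough covariates, and $2r$ never do.

**Limitations and Broader Impacts.** Our assumptions do not contain those of [1], whose estimator tolerates a baseline shift that varies arbitrarily with $C$. Proposition 1 shows that some such trade is necessary. We need unmanipulated covariates and outcomes, and an upper bound on $r$. Weak effect modification makes $\kappa$ small and the estimates noisy. We have not run experiments, and we do not claim that our rates are optimal. A positive estimate concerns an aggregate rate and is not evidence against any individual record.

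## Appendix A: Causal Models That Satisfy the Assumptions

In model (2), $p=\pi_a$, and $g=\pi_*$ is the observed unmanipulated propensity. We assume the smoothness of $g$ and $\Theta$ stated in Section 3. Since $(U,V)$ is independent of $C$,
$$\mathbb E^*[Y\mid c,X^*=x]=f(c,x)+k_x(g(c)),$$
where $k_1(\pi)=\mathbb E^*[h_*(1,U)\mid V\le\pi]$ and $k_0(\pi)=\mathbb E^*[h_*(0,U)\mid V>\pi]$. The terms in $f$ cancel from $b$, leaving
$$b(c)=\mathbb E\big[h_a(\mathbf 1\{V\le p(c)\},U)\big]-(1-p(c))k_0(g(c))-p(c)k_1(g(c)).$$
So Assumption 2 holds with $s=p$. If $U$ and $V$ are independent under $P^*$, the $k_x$ are constant and we may take $\ell=0$. If $h_a$ also depends on continuous program intensities, we append them to $s$.

Now suppose $Y=f(C,X^*,U_{X^*})$, with $f$ strictly increasing in its last argument and $U_0,U_1$ atomless. Let $L_x(\cdot,g(c))$ be the distribution function of $U_x$ given $C=c$ and $X^*=x$ under $P^*$. Then $W=L_{X^*}(U_{X^*},g(C))$. Under $P$, the law of $(X^*,U)$ given $c$ depends only on $p(c)$, so Assumption 3 holds with $s=p$. If $U_0=U_1$ is independent of $(C,V)$ in both populations and has the same support in both, Assumption 4 holds.

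## Appendix B: Main Proofs

We use the Borsuk–Ulam theorem [21]: every continuous map from the sphere $S^n$ to $\mathbb R^n$ takes equal values at some antipodal pair. We also use the fact that every orbit of an increasing homeomorphism of $[0,1]$ is monotone, and so converges to a fixed point.

### B.1 Proof for Proposition 1

Choose $q\in(0,1)$ and let $p=q(1-\rho)$. Under $P^*$, let $Y=f(C)+\theta X^*+Z$, with $\theta\neq0$ and $Z$ an independent standard normal. For both agents, let
$$Y=f(C)+\theta(X^*+T)+Z,$$
where $T$ is a hidden binary variable and $C,X^*,T,Z$ are independent.

For the honest agent, $X^*$ and $T$ have means $q$ and $p$. For the dishonest agent they have means $p$ and $q$. The dishonest agent upcodes each individual with $(X^*,T)=(0,1)$ with probability $1-\frac{p(1-q)}{q(1-p)}$.

For both agents, $(X,X^*+T)$ takes the values $(0,0),(0,1),(1,1),(1,2)$ with probabilities
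$$(1-p)(1-q),\qquad p(1-q),\qquad q(1-p),\qquad pq.$$
The observed distributions therefore agree. The dishonest agent has $\mathrm{MR}=1-p/q=\rho$. ∎

### B.2 Proof for Lemma 1

We prove a slightly more general statement, which Theorem 1 also uses.

**Lemma B1.** *Let $Q:\mathcal C\to\mathbb R^K$ be differentiable at $c$. Let $q:\mathcal C\to\mathbb R^m$ and $s:\mathcal C\to\mathbb R^n$ be continuous, and suppose that $q$ and $Q-\Theta q$ are functions of $(s,g)$. Put $M=\nabla Q(c)-\sum_jq_j(c)\nabla\theta_j(c)$. Then $\operatorname{rank}(MN(c))\le n$.*

*Proof.* Suppose not. Then $M$ is injective on some subspace $E\subseteq\ker\nabla g(c)$ of dimension $n+1$. The space $E'=E\oplus(\ker\nabla g(c))^\perp$ has dimension $n+\ell+1$.

**Step 1: Finding a matched pair.** For small $h>0$, apply Borsuk–Ulam to $v\mapsto(s,g)(c+hv)$ on the unit sphere of $E'$. We obtain a unit vector $v_h\in E'$ such that $(s,g)$ agrees at $c_\pm=c\pm hv_h$. Hence $q$ and $Q-\Theta q$ also agree there, so
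$$g(c_+)-g(c_-)=0,\qquad Q(c_+)-Q(c_-)=\big(\Theta(c_+)-\Theta(c_-)\big)q(c_+).$$

**Step 2: Passing to the limit.** Divide by $2h$, and let $h\to0$ along a sequence on which $v_h$ converges to a unit vector $v\in E'$. The first equation gives $\nabla g(c)v=0$, so $v\in E$. The second gives $Mv=0$, by continuity of $q$. This contradicts injectivity on $E$. ∎

Lemma 1 is the case $Q=R$, $q=p$, $n=r$.

### B.3 Proof for Theorem 1

**Part (a).** Let two agents, described by $(p,b,s)$ and $(p',b',s')$, have the same observed distribution. They share $R$, so $q=p-p'$ satisfies $-\Theta q=b-b'$. Both $q$ and $-\Theta q$ are therefore functions of $(s,s',g)$.

Lemma B1 with $Q=0$ and $n=2r$ gives $\operatorname{rank}\sum_jq_j(c)A_j(c)\le2r$ for every $c$. Thus $q(c)=0$ wherever $\kappa(c)>0$. By density and continuity, $q=0$ everywhere. Equation (1) then identifies the rates.

**Part (b).** Fix $c$ and put $n=d-\ell$. Call a tuple $(A_1,\dots,A_m)$ of $K\times n$ matrices bad if some nontrivial combination has rank at most $2r$. In a bad tuple, some $A_j$ equals $L+\sum_{i\ne j}a_iA_i$ with $\operatorname{rank}L\le2r$.

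Such matrices $L$ form a finite union of manifolds of dimension at most $Kn-(K-2r)(n-2r)$. The bad tuples are therefore covered by finitely many smooth images of manifolds of dimension at most
$$(m-1)Kn+(m-1)+Kn-(K-2r)(n-2r)<mKn.$$
So they form a null set. The map $(B_j)_j\mapsto((\nabla\theta_j(c)+B_j)N(c))_j$ is an affine surjection, and the preimage of this set is also null. Take the union over a countable dense set of points $c$.

**Part (c).** Let $\Pi$ project onto the first $\min(r,K)$ coordinates, and fix $q\in(0,1)$. Given $C=c$, draw $Y^0$ from $P^*(\cdot\mid c,X^*=0)$ and $Y^1$ from $P^*(\cdot\mid c,X^*=e_1)$. Independently assign each individual to one of three groups.

| Probability | $Y$ | $X$ | $X^*$, honest agent | $X^*$, dishonest agent |
|---|---|---|---|---|
| $1-q$ | $Y^0$ | $0$ | $0$ | $0$ |
| $q(1-\rho)$ | $Y^1$ | $e_1$ | $e_1$ | $e_1$ |
| $q\rho$ | $\Pi Y^1+(I-\Pi)Y^0$ | $e_1$ | $e_1$ | $0$ |

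The observed distributions agree, and the rates are $0$ and $\rho$. Both prevalences are constant, and $R=q(1-\rho)\theta_1+q\rho\,\Pi\theta_1$.

Hence $b=q\rho\,\Pi\theta_1$ for the dishonest agent, and $b=-q\rho(I-\Pi)\theta_1$ for the honest one. Since $K\le2r$, each is supported on at most $r$ coordinates. Taking those coordinates as $s$ verifies Assumption 2.

**Part (d).** Here $\kappa$ is constant. If it is zero, there is $a\ne0$ with all $|a_j|\le1/4$ for which the affine map $c\mapsto\Theta(c)a$ has rank at most $2r$. Write this map as $\varphi+\varphi'$, where $\varphi$ and $\varphi'$ are affine of rank at most $r$.

Take constant prevalences $p=(\frac12,\dots,\frac12)$ and $p'=p+a$. For both agents, let $X=(1,\dots,1)$, and let $Y$ equal $\mu(C)+\Theta(C)p+\varphi(C)$ plus independent centered noise. Then $b=\varphi$ and $b'=-\varphi'$, so both satisfy Assumption 2. The observed distributions agree and the rates differ. ∎

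### B.4 Proof for Theorem 2

Let $B_x(u\mid c)=P(X^*=x,W\le u\mid C=c)$. The observable function $H_c(u)=P(F_0(Y\mid c)\le u\mid C=c)$ satisfies
$$H_c(u)=B_0(u\mid c)+B_1(t_c(u)\mid c).\tag{4}$$

**Step 1: Sufficiency.** Take two agents with the same observed distribution, and any $c_0\in\mathcal C$. Since $d-1\ge2r+\ell$, every small sphere around $c_0$ contains antipodal points $c\ne c'$ at which $(s,s',g)$ agrees.

By Assumption 3, the continuous functions $\beta_x=B_x(\cdot\mid c)-B'_x(\cdot\mid c)$ are unchanged when $c$ is replaced by $c'$. Equation (4) gives
$$\beta_1\circ t_c=-\beta_0=\beta_1\circ t_{c'}.$$
So $\beta_1$ is constant on orbits of $t_{c'}\circ t_c^{-1}$. Every value of $\beta_1$ is thus attained at a fixed point of this map, and there are only countably many of those.

A continuous function on an interval with countable range is constant. Hence $p(c)-p'(c)=\beta_1(1)=\beta_1(0)=0$. Shrinking the sphere gives $p(c_0)=p'(c_0)$.

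**Step 2: Sharpness.** Let $\ell=0$ and fix $q,\rho\in(0,1)$. For $c$ in a ball around $0$ in $\mathbb R^{2r}$, put
$$\varphi_c(u)=\sum_{i\le r}c_iu^i(1-u),\qquad \tilde\varphi_c(u)=\sum_{i>r}c_iu^i(1-u).$$
On $(0,1)$, let $F_0(u\mid c)=u$ and $F_1(u\mid c)=t_c(u)=u+\varphi_c(u)+\tilde\varphi_c(u)$. Distinct $c$ give distinct polynomials, which agree at finitely many points.

Give an honest agent $B_0=(1-q)u-q\rho\tilde\varphi_c(u)$ and $B_1=qu$. These functions and $t_c$ are strictly increasing if the ball is small enough.

Construct a second agent by changing $X^*$ from $1$ to $0$ independently with probability $\rho$, leaving $(C,X,Y)$ as it is. It has $\mathrm{MR}=\rho$ and
$$B_0=(1-q+q\rho)u+q\rho\varphi_c(u),\qquad B_1=q(1-\rho)u.$$
For each agent, $B_0$ and $B_1$ depend on only $r$ coordinates of $c$. So both satisfy Assumption 3. ∎

### B.5 Proof for Theorem 3

Under Assumption 4, equation (4) reads $H_c=(1-p_c)G+p_cG\circ t_c$. Suppose that $(G',q)$ gives the same functions $H_c$. Change variables by $G$: replace each $t_c$ by $G\circ t_c\circ G^{-1}$, and put
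$$D=G'\circ G^{-1}-\mathrm{id},\qquad v_c=\mathrm{id}-t_c\neq0,\qquad \delta=q-p.$$
Equality of the $H_c$ becomes
$$(1-q_c)D+q_c\,D\circ t_c=\delta_cv_c,\qquad c=1,\dots,k.\tag{5}$$
If $D=0$, then $q=p$.

Call a continuous $D\ne0$ *admissible* if it satisfies (5) for some $q\in[0,1]^k$ and $\delta\in\mathbb R^k$. Let $\mathcal L$ be the union of the lines $\{q-\tau\delta:\tau\in\mathbb R\}$ arising from admissible $D$. Identification can fail only if $p\in\mathcal L$, so it remains to count these lines.

**Lemma B2.** *Let $t$ be an increasing homeomorphism of $[0,1]$. If a continuous $\varphi\ne0$ vanishes at every fixed point of $t$, then $\varphi$ and $\varphi\circ t$ are linearly independent.*

*Proof.* If $\varphi\circ t=\lambda\varphi$, comparing supremum norms gives $|\lambda|=1$. Then $|\varphi|$ is constant on orbits. These converge to fixed points, so $\varphi=0$. ∎

A solution of the $c$th equation in (5) vanishes at the fixed points of $t_c$. This gives the first two of the following facts.

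1. An admissible $D$ has $\delta_c\ne0$ and determines $(q_c,\delta_c)$. Indeed, $D$ and $D\circ t_c$ are independent, so the coefficients $(1-q_c)/\delta_c$ and $q_c/\delta_c$ in the expansion of $v_c$ are unique.
2. Any single coordinate $q_c$ determines $D$ up to scale. Indeed, the difference of two candidates for $D/\delta_c$ solves the homogeneous equation, and so is zero.
3. The $c$th equation is unchanged by $(t_c,q_c,\delta_c)\mapsto(t_c^{-1},1-q_c,-\delta_c)$. To see this, compose it with $t_c^{-1}$.

Thus each admissible $D$, up to scale, gives one line. Two non-proportional ones give vectors $q$ that differ in every coordinate. The main step is the following.

**Lemma B3 (Rigidity).** *Suppose the pairs $(q_1,q_2)$ arising from admissible functions have an accumulation point with neither coordinate equal to $1/2$. Then $t_2=t_1$ or $t_2=t_1^{-1}$.*

*Proof.* We solve the first equation by a power series and continue the second analytically to the unit circle. There we show that one of its coefficients must be a power of $z$. We write $tu$ for $t(u)$.

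**Step 1: A generating function.** By fact 3, we may assume that the accumulation point has first coordinate below $1/2$. Define
$$\Phi_u(z)=\sum_{i\ge0}z^i\,v_1(t_1^iu).$$
The coefficients have one sign and telescope, so they are absolutely summable. Hence $\Phi_u$ is continuous on the closed unit disc and holomorphic inside it.

If $q_1<1/2$ and $z=-q_1/(1-q_1)$, iterating the first equation of (5) gives $D(u)=\delta_1\Phi_u(z)/(1-q_1)$. The set $Z$ of values $z$ obtained in this way accumulates inside the disc.

If $t_2u=u$, then every admissible $D$ vanishes at $u$, so $\Phi_u$ vanishes on $Z$. By the identity theorem, $v_1(u)=\Phi_u(0)=0$. Exchanging the two strata, we conclude that $t_1$ and $t_2$ have the same fixed points.

Let $(u_-,u_+)$ be a component of the set of non-fixed points. The reflection $u\mapsto1-u$, with $D(u)$ replaced by $-D(1-u)$, preserves the form of (5). So we may assume $t_1u<u$ on this component. By fact 3, we may also assume $t_2u<u$ there.

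Discard the point of $Z$ with $q_2=1$, if there is one. For $z\in Z$, the second equation of (5) becomes
$$\Phi_u(z)=\xi\,v_2(u)+\psi\,\Phi_{t_2u}(z)\quad\text{for all }u,\tag{6}$$
with scalars $\xi\ne0$ and $\psi=-q_2/(1-q_2)\le0$.

**Step 2: Analytic continuation.** Fix $z_0\in Z$, with admissible function $D$. The functions $v_2$ and $u\mapsto\Phi_{t_2u}(z_0)$ span the same space as $D$ and $D\circ t_2$, so they are independent. Choose $u_1,u_2$ such that
$$\Delta=v_2(u_1)\Phi_{t_2u_2}-v_2(u_2)\Phi_{t_2u_1}$$
is nonzero at $z_0$. Put
$$\Delta_1=\Phi_{u_1}\Phi_{t_2u_2}-\Phi_{u_2}\Phi_{t_2u_1},\qquad \Delta_2=v_2(u_1)\Phi_{u_2}-v_2(u_2)\Phi_{u_1}.$$
On $Z$, equation (6) gives $\Delta_1=\xi\Delta$ and $\Delta_2=\psi\Delta$. So for every $u$, the identity $\Delta\Phi_u=\Delta_1v_2(u)+\Delta_2\Phi_{t_2u}$ holds on $Z$, and hence on the closed disc.

Thus (6) holds wherever $\Delta\ne0$, with $\xi=\Delta_1/\Delta$ and $\psi=\Delta_2/\Delta$.

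**Step 3: Behavior on the circle.** Fix $y_0\in(u_-,u_+)$. For $u$ in this interval, let $n(u)$ be the integer for which $\bar u=t_1^{n(u)}u$ lies in $(t_1y_0,y_0]$. Then
$$\Phi_u(e^{i\omega})=e^{i\omega n(u)}\sum_{j\ge-n(u)}e^{i\omega j}\,v_1(t_1^j\bar u).$$
The weights $v_1(t_1^j\bar u)$, for $j\in\mathbb Z$, are positive and sum to $u_+-u_-$. Those with $|j|>L$ sum to at most
$$(u_+-t_1^{1-L}y_0)+(t_1^{L+1}y_0-u_-),$$
which does not depend on $u$ and tends to zero as $L\to\infty$. Choosing $L$ large and then $\omega_0>0$ small, we obtain
$$\Phi_u(e^{i\omega})=(u_+-u_-)\exp\big(i\omega n(u)+\chi_u(\omega)\big),\qquad|\chi_u(\omega)|\le\tfrac1{10},\tag{7}$$
whenever $n(u)\ge L$ and $|\omega|\le\omega_0$.

**Step 4: The coefficient $\psi$ is a power of $z$.** Let $\Omega=\{\omega:|\omega|\le\omega_0,\ \Delta(e^{i\omega})\ne0\}$. By the reflection principle, a holomorphic function that extends continuously by zero to an arc of the circle vanishes identically. So $\Omega$ is open and dense in $[-\omega_0,\omega_0]$.

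Put $y_j=t_2^{-j}y_0$ and $\nu_j=n(y_j)-n(y_{j-1})\ge0$. Then $y_j\uparrow u_+$, so $n(y_j)\to\infty$ and $v_2(y_j)\to0$. Divide (6) at $u=y_j$ by $\Phi_{y_{j-1}}$, which is bounded away from zero by (7). For $\omega\in\Omega$, this gives
$$\exp\big(i\omega\nu_j+\chi_{y_j}(\omega)-\chi_{y_{j-1}}(\omega)\big)\longrightarrow\psi(e^{i\omega}).\tag{8}$$

On $\Omega$, it follows that $|\psi|\le e^{1/5}$ and $\liminf_j\operatorname{Re}\big(e^{-i\omega\nu_j}\psi(e^{i\omega})\big)\ge1/2$. By Fatou's lemma,
$$\liminf_j\ \operatorname{Re}\int_\Omega e^{-i\omega\nu_j}\psi(e^{i\omega})\,d\omega>0.$$
By the Riemann–Lebesgue lemma, the $\nu_j$ are therefore bounded.

Shrink $\omega_0$ so that $\omega_0\sup_j\nu_j\le1$. The exponents in (8) now have imaginary parts in $[-6/5,6/5]$, so they converge to the principal logarithm of $\psi(e^{i\omega})$. Their averages telescope, giving
$$i\omega\,n(y_j)/j\longrightarrow\operatorname{Log}\psi(e^{i\omega}).$$
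Hence $n(y_j)/j$ has a limit $\gamma\ge0$, and $\psi(e^{i\omega})=e^{i\gamma\omega}$ on $\Omega$.

The function $\Delta_2-z^\gamma\Delta$ thus vanishes on an arc, and so on the disc slit along $(-1,0]$. Since $\psi$ is meromorphic at $0$, the exponent $\gamma$ is an integer, and $\psi=z^\gamma$ throughout. Since $\psi(z_0)\le0$, we have $\gamma\ge1$.

**Step 5: Comparing Taylor coefficients.** Equation (6) at $u=y_0$ now shows that $\xi$ is holomorphic, say $\xi=\xi_0+\xi_1z+\cdots$ with real coefficients. The constant terms of (6) give $v_1=\xi_0v_2$, so $\xi_0\ne0$.

If $\gamma\ge2$, the linear terms give $v_1\circ t_1=(\xi_1/\xi_0)v_1$, contrary to Lemma B2. So $\gamma=1$, and the linear terms give
$$v_1\circ t_1=\xi_1v_2+v_1\circ t_2.$$

Suppose $\xi_0\ne1$. Since $t_2-t_1=(\xi_0-1)v_2$, the function $h=v_1+\frac{\xi_1}{\xi_0-1}\,\mathrm{id}$ satisfies $h\circ t_1=h\circ t_2$. The map $t_2\circ t_1^{-1}$ preserves $(u_-,u_+)$ and has no fixed point there, so all its orbits there converge to the same endpoint. Therefore $h$ is constant on $[u_-,u_+]$.

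This makes $v_1$ affine on $[u_-,u_+]$. But $v_1$ vanishes at both endpoints and is positive between them, a contradiction. Hence $\xi_0=1$ and $t_1=t_2$. Undoing the inversions made in Step 1 proves the lemma. ∎

**Completing the proof.** If there are only countably many admissible functions up to scale, we are done.

Otherwise, for each $c\geq2$ the set of pairs $(q_1,q_c)$ is uncountable, and so contains uncountably many of its own accumulation points. By fact 2, at most two of its points have a coordinate equal to $1/2$. Lemma B3 therefore gives $t_c=t_1^{\pm1}$ for every $c$.

By facts 1 and 3, each admissible $D$ then has $(q_c,\delta_c)=(q_1,\delta_1)$ when $t_c=t_1$, and $(q_c,\delta_c)=(1-q_1,-\delta_1)$ when $t_c=t_1^{-1}$. So $\mathcal L$ is a single line, on which $p_c=p_1$ or $p_c=1-p_1$ accordingly.

Finally, if prevalences are bounded by $\bar p<1/2$, only admissible functions with $q\in[0,\bar p]^k$ matter. If there are infinitely many up to scale, compactness supplies the accumulation points that Lemma B3 needs. Then $\mathcal L$ is again a single line. ∎

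### B.6 Proof for Theorem 4

Write $M(q)=A_0-\sum_jq_jA_j$, and let $\hat M(q)$ be its estimate. For $q\in[0,1]^m$, their singular values differ by at most $(m+1)\varepsilon$. Since $\hat p$ is a minimizer,
$$\sigma_{r+1}(M(\hat p))\le\sigma_{r+1}(\hat M(p))+(m+1)\varepsilon\le\eta+2(m+1)\varepsilon.$$
Weyl's inequality $\sigma_{2r+1}(M-M')\le\sigma_{r+1}(M)+\sigma_{r+1}(M')$ now gives
$$\kappa\,\|\hat p-p\|\le\sigma_{2r+1}\big(M(p)-M(\hat p)\big)\le2\eta+2(m+1)\varepsilon.\qquad∎$$

### B.7 Proof for Theorem 5

**Step 1: Coverage.** An empirical distribution function from at least $n$ observations has uniform error above $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$ [22]. So with probability at least $1-\alpha$, all $3k$ errors are at most $\varepsilon$. On this event, taking $G'=G$ shows that $p\in\mathcal I$.

**Step 2: Diameter.** Use the variables of B.5. Let $e(q,D)$ be the largest uniform error in the equations (5), with $\delta=q-p$. On the event above, each $q\in\mathcal I$ has $e(q,D)\le2(1+\Lambda)\varepsilon$ for some $D=G'\circ G^{-1}-\mathrm{id}$ with $G'$ $\Lambda$-Lipschitz. Such functions $D$ form a compact set, by the Arzelà–Ascoli theorem. It suffices to bound $\|q-p\|$ by a constant multiple of $e(q,D)$.

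If no such bound holds, there are $(q^i,D^i)$ with $\delta^i=q^i-p\ne0$ and $e(q^i,D^i)/\|\delta^i\|\to0$. Pass to a subsequence on which $q^i\to q$, $D^i\to D$, and $\delta^i/\|\delta^i\|\to\bar\delta$.

If $q\ne p$, then $D$ solves (5) with $\delta=q-p\ne0$. So $D$ is admissible and $p\in\mathcal L$, a contradiction.

If $q=p$, choose $c$ with $p_c\ne1/2$. Composition with $t_c$ is an invertible isometry of $C[0,1]$. By a Neumann series, the operator $D\mapsto(1-a)D+aD\circ t_c$ has a bounded inverse that is continuous in $a$ near $p_c$. Hence $D^i/\|\delta^i\|$ converges uniformly. Its limit solves (5) with parameters $(p,\bar\delta)$, and is nonzero because $\bar\delta\ne0$. Its line passes through $p$, so again $p\in\mathcal L$, a contradiction. ∎
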